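# On the Box Width of Lattice-Free Orbit Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral vector is a core point of a permutation group if the convex hull of its orbit contains no other integral vectors. Its box width is the difference between its largest and smallest coordinate. The known upper bounds in degree $n\ge4$ are $n-3$ for 2-transitive groups and $1.09\,(n-1)$ for 2-homogeneous groups. We lower the second bound to $n-1$, and we determine the largest box width of a core point for every 2-homogeneous group, up to an error $o(n)$ as $n\to\infty$. It is the size of a smallest Jordan set of the group. In particular, the leading term $n$ is attained unless the group is alternating, symmetric, or contains $\mathrm{PSL}(d,q)$ or $\mathrm{ASL}(d,q)$ in its natural action with $q$ bounded. For these linear groups the leading term is $(1-1/q)n$ or $(1-1/q^2)n$. The proof uses the classification of 2-transitive groups and the recent solution of the Komlós conjecture.

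## 1. Introduction

A group $\Gamma\le\mathcal S_n$ acts on $\mathbb R^n$ through its action on the coordinates. A vector $z\in\mathbb Z^n$ is a *core point* if its orbit polytope is lattice-free, that is, if $\operatorname{conv}(\Gamma z)\cap\mathbb Z^n=\Gamma z$. Core points come from symmetric integer optimization [BHJ13, HRS13], where the search for a solution can be restricted to them.

Herr, Rehn and Schürmann [HRS15] showed that a 2-homogeneous group has only finitely many core points up to translation. Their enumeration of these points rests on bounds for the *box width*
$$\operatorname{bw}(z)=\max_i z_i-\min_i z_i .$$
Let $\operatorname{bw}(\Gamma)$ be the largest box width of a core point, and let $n\ge4$. Using an observation of Knörr, they proved $\operatorname{bw}(\Gamma)\le n-3$ for 2-transitive groups. For 2-homogeneous groups, Rehn [Reh13] obtained $\operatorname{bw}(\Gamma)<1.09\,(n-1)$.

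The values computed in [HRS15, Section 4.5] are much smaller. Up to degree twelve they are at most $4$ for 2-transitive groups and at most $2$ for 3-transitive groups. This suggests that the bounds can be improved, and in this paper we determine by how much.

We define a number $\rho=\rho(\Gamma)$ by the following table. In the first three rows $d\ge3$, and the group acts on the points of its projective or affine space.

| 2-homogeneous group $\Gamma$, not containing $\mathcal A_n$ | $\rho(\Gamma)$ |
|---|---|
| $\mathrm{PSL}(d,q)\le\Gamma\le\mathrm{P\Gamma L}(d,q)$ | $1-1/q$ |
| $\mathrm{AGL}(d,q)\le\Gamma\le\mathrm{A\Gamma L}(d,q)$ | $1-1/q$ |
| $\mathrm{ASL}(d,q)\le\Gamma\le\mathrm{A\Gamma L}(d,q)$ and $\mathrm{AGL}(d,q)\not\le\Gamma$ | $1-1/q^2$ |
| all others | $1$ |

**Theorem 1.** *For every $\varepsilon>0$ there is an $n_0$ such that every 2-homogeneous group $\Gamma$ of degree $n\ge n_0$ that does not contain $\mathcal A_n$ satisfies*
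$$|\operatorname{bw}(\Gamma)-\rho(\Gamma)\,n|\le\varepsilon n .$$

So the bound $n-3$ is asymptotically sharp even for the 3-transitive groups $\mathrm{PGL}(2,q)$, while for $\mathrm{AGL}(d,2)$ it is too large by a factor of two.

The table has a uniform description. A *Jordan set* is a set $J$ of at least two coordinates such that the elements of $\Gamma$ fixing every coordinate outside $J$ are transitive on $J$. The set of all coordinates is allowed.

**Corollary 2.** *Let $j(\Gamma)$ be the size of a smallest Jordan set. Then $\operatorname{bw}(\Gamma)=j(\Gamma)+o(n)$ as $n\to\infty$, uniformly over all 2-homogeneous groups of degree $n$.*

Our wide core points consist of one large coordinate and a random 0/1-vector. Their closest ancestors are the circulant empty simplices of Sebő [Seb99], which also combine one large entry with entries 0 and 1. Wider circulant simplices were found by Doolittle, Katthän, Nill and Santos [DKNS21]. These are orbit polytopes of cyclic groups, whose core points were also studied by Ladisch and Schürmann [LS18]. They need not stay lattice-free when the group is enlarged. For convex bodies with no interior lattice point, the largest lattice width in dimension $n$ is $(2+o(1))n$ [MSW21, WX26]. That bound does not depend on a group and does not give our upper bounds.

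The paper has the following structure. Section 2 fixes notation and sorts the groups into four cases. Section 3 replaces $1.09\,(n-1)$ by $n-1$. Section 4 constructs the wide core points. Section 5 proves the matching upper bound for the linear groups, and only there do we use the Komlós theorem [GFL26, KL26]. Section 6 combines these results. We do not obtain an explicit $n_0$.

## 2. Basic definitions and groups

### 2.1. Notation

We write $\Omega=[n]$ for the set of coordinates, also called points. The characteristic vector of $S\subseteq\Omega$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_\Omega$. For $u\in\mathbb R^n$ we put $u(S)=\sum_{i\in S}u_i$ and $\bar u=u(\Omega)/n$. The action is $(\gamma u)_j=u_{\gamma^{-1}j}$. For a real number $x$ we put $x^\pm=\max(\pm x,0)$.

If $z$ is a core point, then so are $-z$ and $z+\mathbf 1$. The average of $z$ over any subgroup lies in its orbit polytope.

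### 2.2. The 2-homogeneous groups

To prove Theorem 1 it suffices to show that every sequence of groups with $n\to\infty$ has a subsequence along which the assertion holds. We therefore pass to subsequences freely, and we omit the sequence index.

**Lemma 3.** *Consider a sequence of 2-homogeneous groups $\Gamma$, not containing $\mathcal A_n$, with $n\to\infty$. Then $\log|\Gamma|=O(\log^2n)$, and for large $n$ every non-identity element moves at least $n/5$ points. Along a subsequence, either*

* **(S)** *$\rho\to1$ and every non-identity element fixes $o(n)$ points,*

*or one of the following holds with $q$ fixed and $d\to\infty$:*

* **(P)** *$\mathrm{PSL}(d,q)\le\Gamma\le\mathrm{P\Gamma L}(d,q)$, acting on projective points;*
* **(A)** *$\mathrm{ASL}(d,q)\le\Gamma\le\mathrm{A\Gamma L}(d,q)$, acting on $\mathbb F_q^d$;*
* **(Sp)** *$\rho=1$, the group $\Gamma\le\mathrm{A\Gamma L}(d,q)$ has its linear parts in $\mathrm{\Gamma Sp}(d,q)$, and $\Omega$ is an orbit in $\mathbb F_q^d$ of size at least $(\frac12-o(1))q^d$.*

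*Proof.* If $\Gamma$ is not 2-transitive, then $\Gamma\le\mathrm{A\Gamma L}(1,n)$ by [Kan72]. Apart from finitely many exceptions, the 2-transitive groups in question are the following (see [Kan85] or [DM96, Section 7.7]):

* almost simple groups with socle $\mathrm{PSL}(d,q)$, $\mathrm{PSU}(3,q)$, $\mathrm{Sz}(q)$, $\mathrm{Ree}(q)$ or $\mathrm{Sp}(d,2)$;
* affine groups whose point stabilizer lies in $\mathrm{\Gamma L}(1,q)$ or has $\mathrm{SL}(d,q)$, $\mathrm{Sp}(d,q)$ or $G_2(q)$ as a normal subgroup.

The order bound follows from this list. The bound on moved points is a weak form of Bochert's bound (see [DM96, Section 5.4]).

If $q$ stays bounded, we arrive at (P), (A) or (Sp). Here $\mathrm{Sp}(d,2)$ acts on one of its two orbits in the affine space of quadratic forms with a given polar form.

If $q\to\infty$, we arrive at (S). Indeed, a non-identity element of an affine group fixes at most $\max(n/q,\sqrt n)$ points. In the almost simple groups it fixes at most $4n/(3q)$ points by [LS91], except for socle $\mathrm{PSL}(2,q)$, where it fixes at most $\sqrt q+1$. ∎

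In the last three cases, and for large $n$, we may regard $\Omega$ as a subset of a projective space $\mathbb P(V)$ over $\mathbb F_q$, with $\Gamma\le\mathrm{P\Gamma L}(V)$ and $|\mathbb P(V)|\le5n$. For affine spaces we take the projective closure.

## 3. Box width is less than the degree

**Theorem 4.** *Every 2-homogeneous group of degree $n\ge4$ satisfies $\operatorname{bw}(\Gamma)\le n-1$.*

Following Rehn [Reh13], we project the orbit polytope to a polygon. Instead of applying the planar flatness theorem, we estimate the area of this polygon in two ways.

*Proof.* By [HRS15, Section 4.3] we may assume that $\Gamma$ is not 2-transitive. Then it has two orbits on ordered pairs of distinct points, each the reverse of the other. Let $C$ be the skew-symmetric matrix with entries $1$ and $-1$ on these orbits. Transitivity gives $C\mathbf 1=0$. The off-diagonal entries of $C^\top C$ are equal by 2-homogeneity, so $C^\top C=nI-\mathbf 1\mathbf 1^\top$. The stabilizer of a point has orbits of sizes $1,h,h$, where $h=(n-1)/2$.

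Let $z$ be a core point with maximum $z_1$ and minimum $z_2$. Suppose that $W=z_1-z_2\ge n$.

Consider the vectors with coordinate sum $z(\Omega)$ that are fixed by a given point stabilizer. Such a vector takes values $t,u,v$ on the three orbits, and we use $(t,u-v)$ as its coordinates. By averaging, the orbit polytope meets this plane in the polygon
$$Q=\operatorname{conv}\{p_j:j\in\Omega\},\qquad p_j=(z_j,y_j),\qquad y=Cz/h .$$
Let $\ell(t)$ be the length of the vertical chord of $Q$ at $t$. On a line $t\equiv z(\Omega)\pmod h$, the integral vectors are spaced at distance $2$. None of them lies in the relative interior of a chord, so $\ell(t)\le2$ for these $t$.

The vector $c=C(e_1-e_2)$ has sum $0$ and squared norm $2n$. Two of its entries are $\pm1$ and the others lie in $\{0,\pm2\}$. Hence $\|c\|_1=n+1$, and $Q-Q$ contains
$$\frac2{n+1}\sum_jc_jp_j=\frac2{n+1}\Bigl(-h(y_1-y_2),\ \frac{nW}h\Bigr)\qquad\text{and}\qquad p_1-p_2=(W,\ y_1-y_2).$$
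The area of $Q$ is at least half the absolute determinant of these two vectors. Therefore
$$\operatorname{area}Q\ge\frac{2nW^2}{n^2-1}>2W .$$

Shift $t$ so that $\ell$ is defined on $[0,W]$. Since $\ell$ is concave, its mean over an interval is at most its value at the midpoint. In particular $\ell(W/2)>2$. Choose $t_1\in(W/2-h,W/2]$ with $\ell(t_1)\le2$ and $\ell(t_1+h)\le2$. Concavity gives $\ell\le2$ on $[t_1+h,W]$, and this interval contains $t_1+W/2$. So $\ell$ has mean at most $2$ on both $[0,2t_1]$ and $[2t_1,W]$. Thus $\operatorname{area}Q\le2W$, a contradiction. ∎

## 4. One large coordinate – wide core points

Throughout this section we consider a sequence of groups in one of the cases of Lemma 3. We fix $0<\varepsilon<1/20$, and in the cases with fixed $q$ we also require $\varepsilon<1/(3q)$.

**Theorem 5.** *For large $n$ there is a set $A\subseteq\Omega$ with $|A|\le2\varepsilon n$ such that $We_1+\mathbf 1_A$ is a core point for every integer $W$ with $1\le W\le(\rho-7\varepsilon)n$.*

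The idea is as follows. In an integral convex combination of vertices, a coordinate at which the copies of $A$ disagree must be corrected by a copy of the large entry. For a random $A$, more corrections are needed than the coordinate sum allows.

### 4.1. Choosing the set

Choose integers $\ell$ and $c$ with $\varepsilon^\ell+(1-\varepsilon)^\ell\le\varepsilon$ and $5\cdot2^{-c}<\varepsilon$. Put $\delta=\varepsilon/(2c)$ and $m=1+\ell/\delta$. For a subset $G\subseteq\Gamma$ write $G^{-1}j=\{\gamma^{-1}j:\gamma\in G\}$, and define
$$B(G)=\{j:|G^{-1}j|<\ell\},\qquad D(G)=\{j:G^{-1}j\text{ meets both }A\text{ and }\Omega\setminus A\}.$$

**Lemma 6.** *For large $n$ there is a set $A$ with $|A|\le2\varepsilon n$ and the following properties.*

1. *If $|G|\le m$, then all but $2\varepsilon n$ points lie in $B(G)\cup D(G)$.*
2. *Let $S$ be $\Omega$ or, in the cases with fixed $q$, the intersection of $\Omega$ with a subspace. If $\gamma\in\Gamma$ moves $r$ points of $S$, then $|S\cap D(\{\mathrm{id},\gamma\})|\ge\varepsilon r-n^{2/3}$.*

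*Proof.* Put each point into $A$ independently with probability $\varepsilon$. Then $|A|\le2\varepsilon n$ with probability tending to one. A point outside $B(G)$ lies in $D(G)$ with probability at least $1-\varepsilon$. A point moved by $\gamma$ lies in $D(\{\mathrm{id},\gamma\})$ with probability $2\varepsilon(1-\varepsilon)\ge\varepsilon$.

Fix a set $S\subseteq\Omega$ and a set $G$ with $|G|\le m$. Changing the membership of one point in $A$ changes $|S\cap D(G)|$ by at most $m$. By the bounded differences inequality, this number falls $n^{2/3}$ below its mean with probability at most $\exp(-2n^{1/3}/m^2)$. We need this for $S=\Omega\setminus B(G)$ and for the sets $S$ in (2). These give only $\exp(O(\log^2n))$ pairs $(S,G)$, so a union bound applies. ∎

**Lemma 7.** *In the cases with fixed $q$, let $S\subseteq\Omega$ with $|S|\ge2\varepsilon n$. Suppose that each member of a family of subspaces misses at most $2\delta n$ points of $S$. Then the intersection of the family has codimension less than $c$ and misses at most $\varepsilon n$ points of $S$.*

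*Proof.* An intersection of at most $c$ members misses at most $\varepsilon n$ points of $S$. It therefore has at least $\varepsilon n$ points, and so its codimension is less than $c$. Intersect the members one at a time, using only those that increase the codimension. The process stops after fewer than $c$ steps. ∎

### 4.2. Lattice-freeness

*Proof of Theorem 5.* Take $A$ from Lemma 6 and let $z=We_1+\mathbf 1_A$. Suppose that
$$x=\sum_{\gamma\in G}\lambda_\gamma\,\gamma z$$
is an integral convex combination with all $\lambda_\gamma>0$ and $|G|\ge2$. After applying a group element we may assume $\mathrm{id}\in G$.

Let $M=\{\gamma1:\gamma\in G\}$. We have $x\ge0$, and $x_j\ge1$ on $M$. For $j\notin M$, the integer $x_j$ is a combination of zeros and ones with positive weights, so these are all equal. Hence
$$D(G)\subseteq M,\qquad|M|\le W+|A|\le(\rho-5\varepsilon)n. \tag{1}$$
Lemmas 3 and 6(2) now give $|M|\ge\varepsilon n/5-n^{2/3}$. In particular, $|M|$ is unbounded.

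*A bounded subset approximates $G$.* Start with $G_0=\{\mathrm{id}\}$. As long as some $\gamma\in G$ has $\gamma^{-1}j\notin G_0^{-1}j$ for more than $\delta n$ points $j\in B(G_0)$, add it to $G_0$. Each step raises $\sum_j\min(|G_0^{-1}j|,\ell)$ by more than $\delta n$, so we end with $|G_0|\le m$. Put $B=B(G_0)$. Then
$$\text{for each }\gamma\in G,\text{ all but }\delta n\text{ points }j\in B\text{ satisfy }\gamma^{-1}j\in G_0^{-1}j. \tag{2}$$
By Lemma 6(1) and (1),
$$|\Omega\setminus(B\cup M)|\le2\varepsilon n,\qquad|B|\ge(1-\rho+3\varepsilon)n. \tag{3}$$

By (2) and (3), the inverse of each $\gamma\in G$ agrees with the inverse of some element of $G_0$ on at least $2\varepsilon n/m$ points. In case (S) this forces $G=G_0$. Then $|M|\le m$, a contradiction. From now on $q$ is fixed.

*Most of $B$ lies in a subspace.* Let $T\subseteq\mathrm{\Gamma L}(V)$ be the set of all lifts of elements of $G_0$, so that $|T|\le qm$. For $\gamma\in G$ fix a lift $g$. For $t\in T$ put
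$$F_t=\{v\in V:g^{-1}v=t^{-1}v\},$$
and let $I$ be the set of those $t$ with $|F_t|\ge\delta n/|T|$. A semilinear map that is not linear fixes at most $|V|^{1/2}$ vectors. So $F_t$ is a subspace for $t\in I$.

If $\gamma^{-1}j\in G_0^{-1}j$, then $j$ has a representative in some $F_t$. By (2), the subspace $E_\gamma=\sum_{t\in I}F_t$ therefore misses at most $2\delta n$ points of $B$. Let $E$ be the set of points of $\Omega$ that lie in every $E_\gamma$. Lemma 7 and (3) give
$$|\Omega\setminus(E\cup M)|\le3\varepsilon n,\qquad|E|\ge(1-\rho+2\varepsilon)n. \tag{4}$$

*The set $M\cap E$ is bounded.* Let $e\in V$ represent the point $1$, and suppose $\gamma1\in E$. Each $F_t$ with $t\in I$ has bounded index in $V$. So $ge$ has at least $c_0|V|^{|I|-1}$ representations $ge=\sum_{t\in I}f_t$ with $f_t\in F_t$, for a constant $c_0>0$. The vectors $a_t=t^{-1}f_t=g^{-1}f_t$ satisfy
$$\sum_{t\in I}a_t=e,\qquad\sum_{t\in I}ta_t=ge .$$
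The first equation has $|V|^{|I|-1}$ solutions, and each solution determines $ge$ through the second. So each $I\subseteq T$ accounts for at most $1/c_0$ points $\gamma1$. This proves $|M\cap E|=O(1)$.

In particular $E\ne\Omega$. Moreover, by (1) and Lemma 6(2), every $\gamma\in G$ fixes all but $O(n^{2/3})$ points of $E$. We now distinguish three cases.

* In (P), and in (A) with $\rho=1-1/q$, the proper subspace $E$ has at most $n/q$ points. This contradicts (4).

* In (A) with $\rho=1-1/q^2$, (4) shows that $E$ is a hyperplane, say $E=\{\varphi=0\}$ for an affine function $\varphi$. Each $\gamma\in G$ fixes almost all of $E$. It therefore lies in $\mathrm{AGL}(d,q)$ and fixes $E$ pointwise, so $\varphi\circ\gamma=\det(\gamma)\varphi$. The determinants of $\Gamma\cap\mathrm{AGL}(d,q)$ form a proper subgroup of $\mathbb F_q^*$. Hence $E\cup M$ misses an entire hyperplane parallel to $E$. This contradicts (4), because $3\varepsilon<1/q$.

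* In (Sp), each $\gamma\in G$ again lies in $\mathrm{AGL}(d,q)$, so its fixed points form an affine subspace. By Lemma 7 with $S=E$, the common fixed subspace $F$ has codimension less than $c$. Take the origin in $F$. For large $d$ the space $F$ is not totally isotropic, so the similitudes $\gamma\in G$ are isometries. Then $\gamma v-v\in F^\perp$ for all $v$, and so $|M|\le q^c$, a contradiction. ∎

## 5. Proper Jordan sets – no wider core points

**Theorem 8.** *In cases (P) and (A) we have $\operatorname{bw}(\Gamma)\le(\rho+o(1))n$.*

Suppose that the theorem fails, and take a sequence of core points $z$ that violate it. Let $P=\operatorname{conv}\Gamma z$. Translate $z$ so that $\bar z$ is bounded. Number the points so that $z_1$ is the maximum, $z_2$ is the minimum, and $|z_i-\bar z|$ is non-increasing for $i\ge3$. By Theorem 4 and a diagonal argument we may assume
$$\bar z\to\kappa,\qquad z_i/n\to\zeta_i\quad\text{for every }i .$$
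Put $\alpha=\zeta_1$ and $\beta=-\zeta_2$. Replacing $z$ by $-z$ if necessary, we have
$$\alpha\ge\beta\ge0,\qquad\sigma:=\alpha+\beta-\rho>0 .$$
In particular $\alpha+\beta>1/2$ and $\alpha>1/4$.

We first show that $z$ has few large coordinates, and that the other coordinates are balanced on hyperplanes. We then find an integral point of $P$ that differs from $z$ only on a Jordan set.

### 5.1. Rounding

Put $a_+=(z_1-\bar z)/(n-1)$ and $a_-=(\bar z-z_2)/(n-1)$. These numbers tend to $\alpha$ and $\beta$.

**Lemma 9.** *Let $y\in P$, and let $s,t_+,t_-\ge0$ have sum $1$, with $s<1$. Put*
$$v=sy+\bigl(t_+(\bar z-a_+)+t_-(\bar z+a_-)\bigr)\mathbf 1 .$$
*For large $n$, no $x\in\mathbb Z^n$ satisfies both $\sum_j(x_j-v_j)^+\le t_+a_+n$ and $\sum_j(x_j-v_j)^-\le t_-a_-n$.*

*Proof.* We average over point stabilizers as in [HRS15, Section 4.3]. This shows that $P$ contains the two simplices $\Delta_\pm$ with vertices $(\bar z\mp a_\pm)\mathbf 1\pm a_\pm ne_j$. Hence $v+u_+-u_-\in P$ for all vectors $u_\pm\ge0$ with coordinate sums $t_\pm a_\pm n$.

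Given $x$, take $u_\pm=(x-v)^\pm$ and increase their first coordinates until the sums are correct. The resulting point of $P$ has integral sum and is integral outside the first coordinate. So it is integral, and hence a vertex of $P$.

Since $s<1$, this vertex lies in $\Delta_+$ or $\Delta_-$ and is a vertex there. Thus $z$ has $n-1$ equal coordinates. As $\operatorname{bw}(z)\ge2$, the segment between two vertices of $P$ then contains a further integral point, a contradiction. ∎

**Lemma 10.** *We have $|z_i|=O(n/i+\log n)$ uniformly in $i$. In particular, $\|z\|_1=O(n\log n)$.*

*Proof.* Let $D=z_i-z_j$ for a uniformly random pair $i\ne j$. We claim that $\tau\Pr(|D|\ge\tau)$ is bounded uniformly in $\tau$ and $n$. Otherwise choose $\tau=\tau_n$ so that this product tends to infinity.

Fix $s>0$ with $(1-s)(\alpha+\beta)>1/2$, and let $k=\lfloor s\tau\rfloor$. With independent uniform $u_i\in[0,1]$ and $\gamma_i\in\Gamma$, put
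$$y=\bar z\mathbf 1+\frac1k\sum_{i=1}^ku_i(\gamma_iz-\bar z\mathbf 1)\in P .$$
For $|\xi|\ge1$ we have $|\int_0^1e^{2\pi\mathrm i\xi u}\,du|\le1/2$. By 2-transitivity, for $j\ne j'$ and each integer $l\ne0$,
$$\bigl|\mathbb E\,e^{2\pi\mathrm i\,ls(y_j-y_{j'})}\bigr|\le\bigl(1-\tfrac12\Pr(|D|\ge\tau)\bigr)^k\to0 .$$
Thus $\frac1n\sum_je^{2\pi\mathrm i\,lsy_j}\to0$ in mean square for each $l\neq0$. By Weyl's criterion we can choose $y$ so that the coordinates of $sy$ become equidistributed modulo $1$.

Let $\omega=\alpha/(\alpha+\beta)$, $t_+=(1-s)\omega$ and $t_-=(1-s)(1-\omega)$, and form $v$ as in Lemma 9. Round $v_j$ up if its fractional part is at least $1-\omega$, and down otherwise. After division by $n$, the two sums in Lemma 9 tend to $\omega^2/2$ and $(1-\omega)^2/2$. The permitted amounts tend to $(1-s)(\alpha+\beta)\omega^2$ and $(1-s)(\alpha+\beta)(1-\omega)^2$. If $\omega=1$, nothing is rounded down. In all cases Lemma 9 is contradicted, which proves the claim.

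It follows that only $O(n/\tau)$ coordinates differ from a median by $\tau$ or more. So the $i$-th largest deviation from the median is $O(n/i)$. Summing over $i$ shows that the median is $\bar z+O(\log n)$. ∎

### 5.2. Spreading the large coordinates

We call a hyperplane of $\Omega$, or the complement of one, a *side*. Let $U$ be a side, let $U'=\Omega\setminus U$, and let $\Gamma_U$ be the setwise stabilizer of $U$. This group is transitive on $U$ and on $U'$. The stabilizer of a point in $\Gamma_U$ has all its other orbits of size at least $n/q-2$.

Let $F\subseteq\Omega$ have bounded size. Let $\gamma\in\Gamma$ be random, with a distribution that is invariant under left multiplication by $\Gamma_U$. For $C\in\{U,U'\}$ put
$$b_C=\frac1{|C|}\,\mathbb E\sum_{i\notin F,\ \gamma i\in C}z_i,\qquad p_C=\frac1{|C|}\,\mathbb E\sum_{i\in F,\ \gamma i\in C}z_i^+,\qquad m_C=\frac1{|C|}\,\mathbb E\sum_{i\in F,\ \gamma i\in C}z_i^- .$$
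We think of $b_C$ as a background value, and of $p_C$ and $m_C$ as budgets for rounding up and down. A *profile* is a finite convex combination of limits of such data, taken along a common subsequence.

We call a triple $(b,p,m)$ *roundable* if one of the following holds:

* **(R1)** the open interval $(b-m,\,b+p)$ contains an integer;
* **(R2)** $0<b<1$ and $\dfrac p{1-b}+\dfrac mb>1$.

**Lemma 11.** *No profile is roundable on both $U$ and $U'$.*

*Proof.* Suppose that one is. Roundability is an open condition. So for small $\delta>0$ and $\eta=\delta\alpha/3$, the triples
$$(b^*,p^*,m^*)=\bigl((1-\delta)b_C+\delta(\kappa-\alpha)+\eta,\ (1-\delta)p_C,\ (1-\delta)m_C\bigr)$$
are roundable for both choices of $C$.

For each of them there is a step function $X:[0,1]\to\mathbb Z$ with $\int(X-b^*)^+\le p^*$ and $\int(X-b^*)^-\le m^*$. Under (R1) take a constant. Under (R2) take the indicator of an interval of length $\min(1,p^*/(1-b^*))$. Placing the unused budgets on $[0,\eta]$, we obtain bounded probability densities $\phi_C^\pm$ on $[0,1]$ such that $b^*+p^*\phi_C^+-m^*\phi_C^-$ is an integer almost everywhere outside $[0,\eta]$.

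Represent the convex combination by a random pair $(\gamma,F)$. Give the points independent uniform labels $\xi_j\in[0,1]$. Define
$$\lambda(\gamma,F)=\prod_{i\in F}\phi^\pm_C(\xi_{\gamma i}),$$
where in each factor the sign is that of $z_i$ and $C$ is the side containing $\gamma i$. Put $Y=\mathbb E_{\gamma,F}[\lambda\,\gamma z]$ and $\Lambda=\mathbb E_{\gamma,F}[\lambda]$. If $\Lambda>0$, then $y=Y/\Lambda$ lies in $P$. Otherwise put $y=z$.

By $\Gamma_U$-invariance, for $j\in C$,
$$\mathbb E[Y_j\mid\xi_j]=b_C+p_C\phi_C^+(\xi_j)-m_C\phi_C^-(\xi_j)+o(1).$$
To bound the conditional variance, take independent pairs $(\gamma,F)$ and $(\gamma',F')$. Their weights are bounded. Given $\xi_j$, the weights are independent unless $\gamma F$ and $\gamma'F'$ share a point other than $j$.

Multiply $\gamma$ on the left by a uniform element of the stabilizer of $j$ in $\Gamma_U$. This preserves both the distribution of $\gamma$ and the value $(\gamma z)_j$, and it produces such a shared point with probability $O(1/n)$. Also $\mathbb E|(\gamma z)_j|\le\|z\|_1/|C|=O(\log n)$. Hence $\operatorname{Var}(Y_j\mid\xi_j)=O(\log^2n/n)$. In the same way, $\Lambda$ has mean $1$ and variance $O(1/n)$.

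Now let $v=(1-\delta)y+\delta(\bar z-a_+)\mathbf 1$. With probability at least $1-\eta-o(1)$, the coordinate $v_j$ lies $\eta+o(1)$ below an integer. So for some choice of labels
$$\sum_j(\lceil v_j\rceil-v_j)\le(2\eta+o(1))n<\delta a_+n .$$
This contradicts Lemma 9 with $t_+=\delta$ and $t_-=0$. ∎

Increasing $p$ or $m$ preserves roundability. We may therefore decrease the budgets of a profile before applying Lemma 11.

For a set $F\supseteq\{1,2\}$ of bounded size put, along a subsequence,
$$\alpha_F=\lim\frac1n\sum_{i\in F}z_i^+,\qquad\beta_F=\lim\frac1n\sum_{i\in F}z_i^-,\qquad\theta_F=\kappa-\alpha_F+\beta_F .$$
The uniform distribution on $\Gamma$ gives the triple $(\theta_F,\alpha_F,\beta_F)$ on both sides, so this triple is not roundable. In particular $(\kappa-\alpha,\kappa+\beta)$ contains no integer. We translate $z$ once more so that this interval lies in $(0,1)$.

**Lemma 12.** *For every such $F$,*
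$$0\le q\beta_F\le\theta_F<1/q\qquad\text{and}\qquad\alpha_F+(q-1)\beta_F\le1-\theta_F .$$
*If $\theta_F>0$, then $q\beta_F<\theta_F$.*

*Proof.* Write $\theta=\theta_F$. The interval in (R1) contains $(\kappa-\alpha,\kappa+\beta)$ but no integer. Hence $\beta_F\le\theta\le1-\alpha_F$. This settles the case $\theta=0$.

For $\theta>0$, the failure of (R2) gives
$$\alpha_F\theta+\beta_F(1-\theta)\le\theta(1-\theta)\le\tfrac14 .$$
If $\theta\ge1/2$, the left side is at least $(\alpha+\beta)/2>1/4$. So $\theta<1/2$. Dividing by $\theta$, we get
$$\alpha_F+\beta_F+\frac{\beta_F}\theta(1-2\theta)\le1-\theta .$$
Since $\alpha_F+\beta_F>1-1/q$, this yields
$$0\le\frac{\beta_F}\theta(1-2\theta)<\frac1q-\theta\le\frac{1-2\theta}q .$$
Thus $q\beta_F<\theta<1/q$. The remaining inequality follows from $(1-2\theta)/\theta\ge q-2$. ∎

### 5.3. Sums over hyperplanes

Let $\theta_n$ be the mean of $z_3,\dots,z_n$. It tends to $\theta=\theta_{\{1,2\}}$. Define $w$ by $w_1=w_2=0$ and $w_j=z_j-\theta_n$ for $j\ge3$, so that $w(\Omega)=0$.

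Put $\alpha_0=\alpha-\sigma/2$. This is positive, since $\sigma\le1/2$ by Lemma 12. Let $g=\alpha_0/q$ if $q\ge3$, and let $g=1/4$ if $q=2$.

**Lemma 13.** *For large $n$, every side satisfies $|w(U)|\le gn$. If $q=2$, then every side containing both $1$ and $2$ satisfies $w(U)\ge(\beta-\frac14-o(1))n$.*

*Proof.* Consider a sequence of sides with $|U|/n\to\upsilon\in\{1/q,\rho_1\}$, where $\rho_1=1-1/q$. Note that $\alpha_0+\beta>\rho_1$.

We begin with a profile that is always available. Let $F$ be the line through $1$ and $2$, and put $\theta'=\theta_F$. Choose $\gamma$ uniformly subject to $\gamma2\in U$ and $\gamma1\in C$, where $C=U'$ with probability $\alpha_0/\alpha$ and $C=U$ otherwise. The pointwise stabilizer of $F$ is transitive on $\Omega\setminus F$, so both backgrounds tend to $\theta'$. After decreasing budgets, we obtain the profile
$$U:\ \Bigl(\theta',\ \frac{\alpha-\alpha_0}\upsilon,\ \frac\beta\upsilon\Bigr),\qquad U':\ \Bigl(\theta',\ \frac{\alpha_0}{1-\upsilon},\ 0\Bigr). \tag{5}$$

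*First assertion.* Since $w(U')=-w(U)$, it suffices to exclude $w(U)<-gn$. In that case take $F=\{1,2\}$. A suitable mixture of the uniform distributions on $\Gamma_U$ and on $\Gamma$ gives the profile
$$U:\ \Bigl(\theta-\frac g\upsilon,\ 0,\ 0\Bigr),\qquad U':\ \Bigl(\theta+\frac g{1-\upsilon},\ 0,\ 0\Bigr). \tag{6}$$
The pair $(b_U-m_U,\ b_{U'}+p_{U'})$ equals $(u_0,\ u_0+G_0)$ for (5) and $(-u_1,\ -u_1+G_1)$ for (6), where
$$u_0=\theta'-\frac\beta\upsilon,\qquad G_0=\frac\beta\upsilon+\frac{\alpha_0}{1-\upsilon},\qquad u_1=\frac g\upsilon-\theta,\qquad G_1=\frac{qg}{\rho_1}.$$
Lemma 12 gives $0\le u_0<1/q-\beta$. We claim that
$$u_1>0\qquad\text{and}\qquad u_1(G_0-1)>u_0(1-G_1). \tag{7}$$
For $q=2$ this is clear from $u_1=1/2-\theta$ and $G_0>1=G_1$. For $q\ge3$ we have $\rho_1(1-G_1)=\rho_1-\alpha_0<\beta$, and (7) follows from these estimates:

* If $\upsilon=1/q$, then $u_1=\alpha_0-\theta>1/q-\beta>u_0$. Also $\rho_1(G_0-1)=(q-1)\beta+\alpha_0-\rho_1>\beta$.
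* If $\upsilon=\rho_1$, we use $\theta<1/q-\beta$, which follows from Lemma 12. It gives $u_1=\alpha_0/(q-1)-\theta>\beta/2$. Also $\rho_1(G_0-1)=\beta+(q-1)\alpha_0-\rho_1>\alpha_0>2/3-\beta>2u_0$.

Mix (6) and (5) with weights $s=u_0/(u_0+u_1)$ and $1-s$. Then $b_U-m_U=0<b_U+p_U$, and (7) gives $b_{U'}+p_{U'}>1$. Moreover $b_{U'}<1$, because $b_U\ge0$ and
$$\upsilon b_U+(1-\upsilon)b_{U'}=s\theta+(1-s)\theta'<1/q\le1-\upsilon .$$
After a slight increase of $s$, both sides satisfy (R1). This contradicts Lemma 11.

*Second assertion.* For $\beta=0$ it follows from the first. So let $\beta>0$, and suppose that $1,2\in U$ and $2w(U)/n\to-c$ with $\frac12-2\beta\le c\le\frac12$. The uniform distribution on $\Gamma_U$ gives the triple $(\theta-c,2\alpha,2\beta)$ on $U$ and the triple $(\theta+c,0,0)$ on $U'$.

Mix this profile, with weight $s$, with the profile (5) in which $\alpha_0$ is replaced by $\alpha$. Since $2\beta<\theta'<1/2$ and $\theta+c<1$, we can choose $s\in(0,1)$ so that
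$$b_{U'}+(1-s)(1-2\beta)=1 .$$
As $p_{U'}=2(1-s)\alpha>(1-s)(1-2\beta)$, the side $U'$ satisfies (R1).

On $U$ we have $p_U=2s\alpha$ and $m_U=2\beta$. Furthermore,
$$b_U=b_{U'}-2sc\le2\beta(1+s),\qquad b_U+p_U=(1-s)\theta'+s(\theta-c+2\alpha)>0 .$$
If $b_U<2\beta$, then (R1) holds. Otherwise $0<b_U<1$ and
$$\frac{p_U}{1-b_U}+\frac{m_U}{b_U}\ge s+\frac1{1+s}>1,$$
so (R2) holds. Either way Lemma 11 is contradicted. ∎

### 5.4. The action on a Jordan set

Put $\theta^*=\kappa-\sum_i\zeta_i$. Applying Lemma 12 to $F=[h]$ and letting $h\to\infty$, we get
$$\sum_i|\zeta_i|\le1-\theta^*,\qquad0\le q\sum_i\zeta_i^-\le\theta^*\le\tfrac12 .$$
Since $\theta^*\ge\beta$ and $1/q\le1/2\le\rho$, it follows that
$$\alpha-\sum_{i\ge3}|\zeta_i|\ge2\sigma,\qquad\alpha-\sum_{i\ge3}\zeta_i^-\ge\rho(1-\theta^*)+\sigma. \tag{8}$$

Fix $N=\lceil2/\sigma\rceil+3$ and $\delta=\sigma^2/(8N+8)$. Fix $h\ge2$ with $\sum_{i>h}|\zeta_i|<\delta$. Let $h_n\to\infty$ so slowly that $\sum_{i\le h_n}|z_i/n-\zeta_i|\to0$. Let $f$ and $f'$ agree with $z$ on $[h]$ and on $[h_n]$, respectively, and vanish elsewhere. Write
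$$z=\theta^*\mathbf 1+f'+t .$$
For large $n$ we have $\|f'-f\|_1\le\delta n$. Also $t(\Omega)=o(n)$, and Lemma 10 gives $\|t\|_2=o(n)$.

Let $r\in\{1,2\}$ be given by $\rho=1-q^{-r}$. Note that $r=1$ if $q=2$. Let $L$ be a subspace of codimension $r$ with $1\notin L$, and put $J=\Omega\setminus L$. Then $|J|=\rho n+O(1)$. We define a subgroup $K\le\Gamma$ that fixes $L$ pointwise and is transitive on $J$, together with a partition of $J$ into *fibres*.

* In case (P), the set $J$ is an affine space, in which we take $1$ as the origin. The group $K$ consists of the elations with axis $L$, which act on $J$ as translations. The only fibre is $J$.
* In case (A), take coordinates $(s,y)\in\mathbb F_q^r\times\mathbb F_q^{d-r}$ in which $L=\{s=0\}$ and the point $1$ is $(e_1,0)$. The group $K$ consists of the maps $(s,y)\mapsto(As,\ y+Ms)$. Here $M$ is any linear map, and $A\in\mathrm{GL}(1,q)$ if $r=1$, while $A\in\mathrm{SL}(2,q)$ if $r=2$. The fibres are the sets on which $s$ is a non-zero constant.

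In both cases the fibres are the orbits of a normal subgroup of $K$.

We choose $L$ so that $1\notin L$ and $2\in L$, so that $[h]$ lies in the span of $L$ and $1$, and so that
$$t(S)=o(n)\quad\text{for every fibre }S. \tag{9}$$
This is possible for the following reason. The first three conditions hold for a proportion of all $L$ that is bounded away from zero. By 2-transitivity, any set $S$ and a uniform $\gamma\in\Gamma$ satisfy $\mathbb E\,t(\gamma S)^2\le\|t\|_2^2+t(\Omega)^2=o(n^2)$. So (9) fails only for a vanishing proportion of all $L$.

Put $\bar z_J=z(J)/|J|$. Since $2\notin J$, (8) and (9) give, for large $n$,
$$1+\sigma/2\le\bar z_J\le3. \tag{10}$$

For $u\in\mathbb R^n$ let $[u]$ be the $J\times J$ matrix whose column $j$ is the average of $(\gamma u)|_J$ over all $\gamma\in K$ with $\gamma1=j$. This matrix commutes with $K$. So all its row and column sums equal $u(J)$, and its operator norms on $\ell_2$ and $\ell_\infty$ are at most $\sum_{j\in J}|u_j|$. As $[e_1]$ is the identity, (8) shows that in both norms
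$$\|[f]^{-1}\|\le\frac1{\sigma n},\qquad\|[f']^{-1}\|\le\frac1{\sigma n}. \tag{11}$$

**Lemma 14.** *For large $n$ we have $\|[z]\mu\|_2\ge\frac13\sigma n\|\mu\|_2$ for all $\mu\in\mathbb R^J$.*

*Proof.* Let $\mathcal F$ be the space of vectors that are constant on fibres. Every matrix $[u]$ preserves the three orthogonal spaces $\mathbb R\mathbf 1$, $\mathcal F\cap\mathbf 1^\perp$ and $\mathcal F^\perp$. We treat them separately.

On $\mathbb R\mathbf 1$ the eigenvalue of $[z]$ is $z(J)\ge n/2$.

On $\mathcal F\cap\mathbf 1^\perp$ we have $[z]=[f']+[t]$. Here $t$ may be replaced by its averages over the fibres. By (9), $[t]$ has norm $o(n)$ on this space, and (11) gives the claim.

On $\mathcal F^\perp$ we have $[z]=(z_1-\theta_n)I+[w]$.

Suppose first that $q=2$. Then $K$ is the translation group of the affine space $J$, and the characters form an orthogonal eigenbasis. The eigenvalues of $[w]$ on $\mathcal F^\perp$ are the numbers $w(J_0)-w(J\setminus J_0)$, where $J_0$ is a hyperplane of $J$ through $1$. There is a partition $L=L_0\cup L_1$ such that both sets $U_i=J_0\cup L_i$ are sides. Since $w(\Omega)=0$, the eigenvalue equals $w(U_0)+w(U_1)$. One of these sides contains both $1$ and $2$. By Lemma 13, the eigenvalues of $[z]$ are at least $(\alpha+\beta-\frac12-o(1))n=(\sigma-o(1))n$.

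Now let $q\ge3$. Let $\mu\in\mathcal F^\perp$ and $v=[w]\mu$, and extend both vectors by zero to $\Omega$. If a hyperplane $U$ meets $J$ in a union of fibres, possibly empty, then $v(U)=0$. For any other hyperplane,
$$v(U)=\sum_{j\in J}\mu_j\ \mathbb E\bigl[w(\gamma^{-1}U)\bigm|\gamma\in K,\ \gamma1=j\bigr].$$
The expectation depends only on which of the $q$ hyperplanes parallel to $U$ contains $j$. In case (P), where parallel refers to the affine space $J$, this holds because $\gamma$ is the translation by $j$. In case (A), write $U=\{\psi(s)+\varphi(y)=c\}$ with $\varphi\ne0$. Then
$$\gamma^{-1}U=\{(\psi A+\varphi M)s+\varphi(y)=c\}.$$
The value of $\psi A+\varphi M$ at $e_1$ is the value of $\psi+\varphi$ at $j$. For $r=2$, its value at $e_2$ is uniformly distributed.

Lemma 13 therefore gives $|v(U)|\le gn\sum_{H\parallel U}|\mu(H)|$. By the Cauchy–Schwarz inequality,
$$\sum_Uv(U)^2\le(qgn)^2\sum_U\mu(U)^2,$$
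where the sums run over all hyperplanes. By 2-transitivity, $\sum_Uu(U)^2$ is a fixed positive multiple of $\|u\|_2^2$ for $u\perp\mathbf 1$. Hence $\|v\|_2\le\alpha_0n\|\mu\|_2$, and so $\|[z]\mu\|_2\ge(\sigma/2-o(1))n\|\mu\|_2$. ∎

### 5.5. An integral point

The last ingredient is the Komlós theorem of Guo, Fang and Lu [GFL26, Theorem 1.1]; see [KL26] for a second proof. It states that finitely many vectors of Euclidean norm at most $1$ always have a signed sum of maximum norm less than $3\sqrt{2\pi}$. Rounding one binary digit at a time, as in [LSV86], gives the following form.

**Theorem 15.** *There is an absolute constant $C_0$ with the following property. For all vectors $v_1,\dots,v_k$ of Euclidean norm at most $1$ and all $\tau\in[0,1]$, some set $I\subseteq[k]$ satisfies*
$$\Bigl\|\sum_{i\in I}v_i-\tau\sum_{i=1}^kv_i\Bigr\|_\infty\le C_0 .$$

*Proof of Theorem 8.* We construct $x\in\mathbb Z^J$ with $x(J)=z(J)$ such that $\mu=[z]^{-1}x$ is positive. Then $\mu$ has sum $1$. So the integral vector equal to $x$ on $J$ and to $z$ on $L$ is a convex combination of $Kz$ with positive weights. It is not a vertex of $P$, since $z$ is not constant on $J$. This is the desired contradiction.

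*Blocks.* In case (P), let $B_0$ be the linear span of $[h]\cap J$ in $J$. In case (A), let $B_0=\mathbb F_q^*e_1\times Y$, where $Y$ is spanned by the $y$-coordinates of the points of $[h]$. In both cases $B_0$ has bounded size and contains $[h]\cap J$. Moreover, for $\gamma\in K$ the condition $\gamma1\in B_0$ implies $\gamma B_0=B_0$. So the images of $B_0$ partition $J$ into *blocks*, and $[f]$ is block diagonal.

*Choice of $x$.* The matrix $R=[z]^{-1}[t][f']^{-1}$ commutes with $K$, so all its columns have the same Euclidean norm. The columns of $[t]$ have norm at most $\|t\|_2$. Comparing Frobenius norms by means of (11) and Lemma 14, we see that the columns of $R$ have norm at most $3\|t\|_2/(\sigma n)^2$. Hence there is a positive $\eta_n=o(1/n)$ with $\|R\mathbf 1_B\|_2\le\eta_n$ for every block $B$.

Apply Theorem 15 to the vectors $\frac12(R\mathbf 1_B/\eta_n,\ 1)$, with $\tau=(\bar z_J-1)/(N-1)$. Let $x$ be $N$ on the selected blocks and $1$ on the others. Then $x_0=x-\bar z_J\mathbf 1$ satisfies
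$$\|Rx_0\|_\infty=o(1/n),\qquad x_0(J)=O(1).$$
By (10), a positive proportion of the blocks is selected. We change boundedly many coordinates in selected blocks by $\pm1$ so that $x_0(J)=0$. The estimate for $Rx_0$ remains valid.

*Positivity.* We have $0<f(J)\le2n$. On a block that is not selected, the vector $[f]^{-1}(x-\theta^*\mathbf 1)$ has entries $(1-\theta^*)/f(J)\ge1/(4n)$. On a selected block, (11) shows that its entries are at least
$$\frac{N-1}{2n}-\frac1{\sigma n}\ge\frac1n .$$
Again by (11), replacing $f$ by $f'$ changes each entry by at most $\delta(N+1)/(\sigma^2n)=1/(8n)$. So every entry of $\nu=[f']^{-1}(x-\theta^*\mathbf 1)$ is at least $1/(8n)$.

On $\mathbf 1^\perp$ we have $[z]^{-1}=[f']^{-1}-R$. Comparing the constant parts as well, we obtain
$$\mu=\nu-Rx_0-\frac{t(J)}{|J|\,f'(J)}\,\mathbf 1 .$$
Since $t(J)=o(n)$ and $f'(J)\ge\sigma n$, both correction terms are $o(1/n)$ in every coordinate. Thus $\mu>0$ for large $n$. ∎

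## 6. The largest box width

*Proof of Theorem 1.* It suffices to treat a sequence of groups in one of the cases of Lemma 3. The core point $We_1+\mathbf 1_A$ of Theorem 5 has box width at least $W$. As $\varepsilon$ may be arbitrarily small, $\operatorname{bw}(\Gamma)\ge(\rho-o(1))n$. The reverse inequality follows from Theorem 4 in cases (S) and (Sp), and from Theorem 8 in cases (P) and (A). ∎

*Proof of Corollary 2.* For $\mathcal A_n$ and $\mathcal S_n$ we have $j(\Gamma)\le3$, and $\operatorname{bw}(\Gamma)=1$ for large $n$ by [BHJ13]. For the other groups we show that $j(\Gamma)=\rho n+o(n)$.

The set $\Omega$ and the sets $J$ of Section 5.4 are Jordan sets, so $j(\Gamma)\le(\rho+o(1))n$. Conversely, take $\varepsilon$ and $A$ as in Theorem 5, and suppose that $J$ is a Jordan set with $|J|\le(\rho-7\varepsilon)n$. We may assume $1\in J$. Lemma 3 gives $|J|\ge n/5$, so $W=|J|-|A\cap J|\ge2$ for large $n$.

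Average $We_1+\mathbf 1_A$ over the pointwise stabilizer of $\Omega\setminus J$. The result is the integral vector $\mathbf 1_{J\cup A}$, which is not in the orbit. This contradicts Theorem 5. ∎

**Remark 16.** For 2-transitive $\Gamma$, the orbit polytopes of Theorem 5 are wide in every lattice direction. They contain the simplex $\Delta_+$ from the proof of Lemma 9, which is a translate of a unimodular simplex dilated by a factor of at least $W-1$. Lattice width never exceeds box width. So for 2-transitive groups, Theorem 1 also gives the largest lattice width of a lattice-free orbit polytope, measured in its hyperplane.
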